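# Sharp Error Estimates for the Least-Squares Extension of Noisy Harmonic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasting a signal beyond its last sample reduces the boundary effects of time-frequency representations. Meynard and Wu do so by iterating a linear model of order $M$, fitted by least squares on $K$ subsignals. For sine waves with frequencies on a grid, in Gaussian white noise of variance $\sigma^2$, they bounded the bias and covariance of the forecast as $K\to\infty$. Their bounds diverge as $\sigma\to0$, and their constants grow exponentially with the horizon. We give nonasymptotic expansions of the bias and covariance of the same algorithm, in the same noise, for $J$ sine waves with arbitrary frequencies and amplitudes and for every $\sigma>0$. We assume that $M\ge2J$, that the horizon is at most $\Lambda M$, and that $K/M$ exceeds a constant times a fixed power of $\log K$. The mean square error is then at most $C\sigma^2(1/M+M/K)$, with constants depending only on $J$ and $\Lambda$. This order is attained. For a fixed signal with distinct frequencies inside the Nyquist band, a fixed $\sigma$, and horizons up to $M$, we also compute the leading constants as $M\to\infty$.

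## I. Introduction

A time-frequency (TF) representation describes a signal through a sliding window. When the signal is analyzed during its acquisition, half of the most recent window covers samples that have not yet been measured, and the representation is distorted there. Meynard and Wu [1] fill this gap with a fast forecasting algorithm, SigExt, which fits a linear recurrence of order $M$ on $K$ subsignals and iterates it $\ell$ times.

Their Theorem 1 concerns a sum of sine waves in Gaussian white noise. Each normalized frequency must be a multiple of both $1/M$ and $1/K$. For fixed $M$ and $\ell$, and as $K\to\infty$, the bias $\mu$ and the variance $\gamma$ of the forecast satisfy
$$
|\mu|\le a_0\sigma^2+\frac1K\Big(\frac{a_1}{\sigma^2}+a_2\Big)+o\Big(\frac1K\Big),\qquad
\gamma\le c_0\sigma^2+\frac1K\Big(\frac{c_1}{\sigma^2}+c_2+c_3\sigma^2\Big)+o\Big(\frac1K\Big).
$$
The value obtained for $c_0$ is at least $M^\ell$. These bounds do not tell whether the forecast really deteriorates in weak noise, whether it remains accurate over half a window, or how $M$ should be chosen.

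Related results fall into two classes. The first concerns least-squares autoregression. The estimation cost $M/K$ goes back to Akaike [2]. Ing and Wei [3], [4] established it for the one-step forecast of the observed series when $M^{2+\delta}=O(K)$ for some $\delta>0$. They allow non-Gaussian innovations, but their stationary models have no spectral lines. Multistep forecasts with a unit root are treated in [5] for fixed orders and horizons. Long autoregressions fitted to sinusoids are studied in [6], [7] for frequency estimation. The second class concerns signals with unseparated frequencies, for which reproducing filters [8], [9] and extrapolation inequalities [10] are available. The constrained estimators of [8], [9] reach nearly parametric rates, but their guarantees do not apply to the unconstrained, iterated fit used by SigExt.

In this paper, we show that the error of SigExt is, up to a smaller remainder, the sum of two uncorrelated terms.

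1. *The error of a deterministic linear predictor.* Its mean square is $O(\sigma^2/M)$, whatever the frequencies and amplitudes.
2. *A cubic function of the noise alone.* Its variance is close to $\sigma^2(M-\ell+1)_+/K$, and its values at different horizons are uncorrelated.

This holds for a bounded number of components, for $\ell=O(M)$, and for $M$ up to $K$ divided by a power of $\log K$. The main difficulty is that the fitted recurrence is explosive on rare events, and iteration amplifies their contribution to the moments. We control these events by an inequality for Toeplitz determinants, so that no truncation or regularization of the algorithm is needed.

Section II recalls the algorithm. Section III states the main theorem and its consequences, and Section IV concludes. The proofs are in the Supplementary Materials.

## II. Algorithm

We shift the time origin so that the samples used by SigExt are $x_{1-M},\dots,x_K$.

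*a) Model estimation.* The coefficients of the recurrence are
$$
\hat a=\arg\min_{a\in\mathbb R^M}\ \sum_{t=1}^K\Big(x_t-\sum_{m=1}^Ma_mx_{t-m}\Big)^2. \tag{1}
$$

*b) Signal extension.* The extended signal is
$$
\tilde x_t=x_t\quad(t\le K),\qquad \tilde x_t=\sum_{m=1}^M\hat a_m\tilde x_{t-m}\quad(t>K). \tag{2}
$$

**Remark 1.** The matrix $\tilde{\mathbf A}$ of [1] is the companion matrix with last row $(\hat a_M,\dots,\hat a_1)$, so (1)–(2) is Algorithm 2 of [1]. If $K\ge M$, the Gram determinant in (1) is a nonzero polynomial in the data. Hence $\hat a$ is almost surely unique in the model below.

## III. Theoretical Performance

### A. Signal Model

Let $\mathcal S_d$ be the set of real sequences on $\mathbb Z$ that satisfy a real homogeneous linear recurrence of order $d$ whose characteristic roots $\lambda_1,\dots,\lambda_d$ have modulus one. Every signal
$$
z_t=\sum_{j=1}^J\Omega_j\cos(\omega_jt+\varphi_j) \tag{3}
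$$
belongs to $\mathcal S_{2J}$. Repeated roots are allowed, so polynomial trends and polynomial amplitudes are also covered. We observe
$$
x=z+\sigma w,\qquad z\in\mathcal S_d,\quad\sigma>0, \tag{4}
$$
where the $w_t$ are independent standard Gaussian variables.

### B. Forecasting Error

Let $\epsilon_\ell=\tilde x_{K+\ell}-z_{K+\ell}$, so that $\epsilon_\ell=\sigma w_{K+\ell}$ for $\ell\le0$. We study
$$
\mu[\ell]=\mathbb E\,\epsilon_\ell,\qquad\gamma[\ell,\ell']=\operatorname{Cov}(\epsilon_\ell,\epsilon_{\ell'}).
$$
As in [1], we compare $\hat a$ with the minimizer of the expected loss,
$$
a^\circ=\arg\min_{a\in\mathbb R^M}\ \sum_{t=1}^K\Big(z_t-\sum_{m=1}^Ma_mz_{t-m}\Big)^2+K\sigma^2\|a\|^2. \tag{5}
$$
Let $\epsilon^\circ,\mu^\circ,\gamma^\circ$ be the error, bias and covariance when $a^\circ$ replaces $\hat a$ in (2). This reference forecast is a deterministic linear function of the last $M$ samples, so $\mu^\circ$ and $\gamma^\circ$ are explicit.

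**Theorem 1.** *There is an absolute constant $\kappa$ and, for each $d\ge1$ and $\Lambda\ge1$, a constant $C=C(d,\Lambda)$ with the following property. Let $x$ follow model (4), let $M\ge d$ and $K\ge3$, and assume*
$$
\vartheta:=\sqrt{M/K}\,(\log K)^\kappa\le1/C. \tag{6}
$$
*Set $R=1/M+M/K$. For $1\le\ell\le\Lambda M$, the mean square error and the bias satisfy*
$$
\mathbb E\,\epsilon_\ell^2\le C\sigma^2R, \tag{7}
$$
$$
|\mu[\ell]-\mu^\circ[\ell]|\le C\sigma\,\frac{\sqrt M(\log K)^\kappa}{K}. \tag{8}
$$
*The covariance satisfies:*

*(i) with the observed samples,*
$$
\Big(\sum_{j\le0}|\gamma[\ell,j]-\gamma^\circ[\ell,j]|^2\Big)^{1/2}\le C\vartheta\sigma^2\sqrt R; \tag{9}
$$

*(ii) for $1\le\ell'\le\Lambda M$,*
$$
\Big|\gamma[\ell,\ell']-\gamma^\circ[\ell,\ell']-\sigma^2\frac{(M-\ell+1)_+}{K}\mathbf 1_{\ell=\ell'}\Big|\le C\vartheta\sigma^2R. \tag{10}
$$

*Proof.* See Sections A–C of the Supplementary Materials. ∎

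The constant does not depend on the amplitudes, on the frequencies or their spacing, or on $\sigma$. Under (6), the forecast therefore converges to the clean signal in mean square as $\sigma\to0$. This statement concerns exact arithmetic: the normal equations can still be ill-conditioned and sensitive to rounding. For $\ell\le M$, the factor $M^\ell$ in the variance bound of [1] is replaced by $C(1/M+M/K)$.

### C. Sums of Sine Waves

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(i) If $z_t=\sum_{j=1}^dc_j\lambda_j^t$ with distinct $\lambda_j$ and nonzero $c_j$, then $|\mu^\circ[\ell]|\le C_z\sigma^2/M$, where $C_z$ depends only on $\Lambda$, the $\lambda_j$ and the $|c_j|$.*

*(ii) Fix $\sigma$, amplitudes $\Omega_j>0$ and distinct frequencies $\omega_j\in(0,\pi)$ in (3). Let $M,K\to\infty$ with $\vartheta\to0$. Uniformly in $1\le\ell\le M$, with $s=\ell/M$,*
$$
\mathbb E\,\epsilon_\ell^2=\sigma^2\Big[\frac{2J}{M}\Big(2e^s-\frac{e^{2s}+1}2\Big)+\frac{M-\ell+1}K\Big]+o(R), \tag{11}
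$$
$$
\mu[\ell]=-\frac{4\sigma^2e^s}{M}\sum_{j=1}^J\frac{\cos(\omega_j(K+\ell)+\varphi_j)}{\Omega_j}+O\Big(\frac1{M^2}+\frac{\vartheta}{\sqrt K}\Big). \tag{12}
$$

*Proof.* See Section D of the Supplementary Materials. ∎

The function of $s$ in (11) lies between $1$ and $3/2$, so the order in (7) is attained for $\ell\le M/2$. At a fixed horizon, the error is equivalent to $\sigma^2(2J/M+M/K)$. In the regime of part (ii), the best order is then $M\sim\sqrt{2JK}$, and the resulting error is equivalent to $2\sigma^2\sqrt{2J/K}$.

We also recover Theorem 1 of [1]. Under its grid assumption, the distinct roots are $M$th roots of unity, so $d\le M$. Fix $M$ and the horizons; then (6) holds for all large $K$. By (7) and the Cauchy–Schwarz inequality, every covariance is $O(\sigma^2)$. By (8) and Corollary 1(i), $|\mu[\ell]|\le C'\sigma^2+\vartheta^2/K$, with $C'$ independent of $K$ and $\sigma$. Thus the bounds of [1] hold with all coefficients of $1/K$ equal to zero, and with a remainder uniform in $\sigma$.

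### D. Performance of the Boundary Effects Reduction

Let $G$ be a real window supported on $[-\Lambda M,\Lambda M]$. Let $F_y(\theta)=\sum_jG_jy_{K+j}e^{-ij\theta}$ be the short-time Fourier transform of $y$ at the last observed time. Under the hypotheses of Theorem 1, Parseval's identity and (7) give
$$
\mathbb E\int_0^{2\pi}|F_{\tilde x}-F_z|^2\frac{d\theta}{2\pi}\le\sigma^2\sum_{j\le0}G_j^2+CR\,\sigma^2\sum_{j>0}G_j^2 .
$$
The true future observations would give $\sigma^2\|G\|^2$. Hence, once $CR\le1$, the extension estimates the clean transform at least as well as those observations would.

## IV. Conclusion

We have determined the forecasting error of SigExt to leading order for harmonic signals in Gaussian white noise, under (6) and for horizons $O(M)$. The grid assumption and the negative powers of $\sigma$ in [1] are unnecessary.

We have not optimized $\kappa$ or the dependence on $d$ and $\Lambda$. Condition (6) excludes a fixed ratio such as $K=2.5M$, used in the experiments of [1]. In that regime the smallest eigenvalue of the normalized noise Gram matrix tends to zero [11], so another argument is needed. General frequency modulation is not covered either.

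# Supplementary Materials: Proofs

## A. Preliminaries

### 1) Notations

Multiplying $z$ and $\sigma$ by the same positive number leaves $\hat a$ and $a^\circ$ unchanged. We therefore take $\sigma=1$ until Section D. Set
$$
\eta=\sqrt{M/K},\qquad L=\lfloor\Lambda M\rfloor,\qquad I=[1,K].
$$
Intervals consist of integers. The letter $C$ denotes constants depending only on $d$ and $\Lambda$. We write $A\lessapprox B$ if $A\le C(\log K)^cB$ with an absolute exponent $c$. Only finitely many such estimates occur, and we choose $\kappa$ and the constant in (6) last. Any quantity $\lessapprox\eta$ met below can thus be assumed smaller than a prescribed constant. In particular, $K\ge8L$.

We identify a sequence $u$ with $u(\zeta)=\sum u_m\zeta^m$, so that $uv$ is a convolution, and we put $\check u_m=u_{-m}$. Restriction to $B$ is written $u1_B$. We denote the Euclidean norm by $\|u\|$, that of $u1_B$ by $\|u\|_B$, and the normalized $L^p$ norm on the unit circle by $|u|_p$. We constantly use
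$$
|u_m|\le|u|_1\le\|u\|=|u|_2\le|u|_\infty,\qquad|uv|_p\le|u|_p|v|_\infty,\qquad|\langle u,v\rangle|\le|u|_1|v|_\infty .
$$
If $u$ has $n$ coefficients, then $|u|_\infty\le\sqrt n\|u\|\le n|u|_1$. Restriction to an interval of length at most $3K$ increases $|u|_p$ by a factor at most $C\log K$, by the $L^1$ bound for the Dirichlet kernel. If $u$ is supported on positive indices, the Cauchy–Schwarz inequality gives
$$
|u(\zeta)|\le\|u\|(e^{2s}-1)^{-1/2}\qquad(|\zeta|\le e^{-s}). \tag{13}
$$

Vectors in $\mathbb R^M$ and $\mathbb R^K$ are sequences supported on $[1,M]$ and $I$. In identities in $\mathbb R^K$, signals are restricted to $I$. We set $w_t=0$ outside $[1-M,K]$. Define the $K\times M$ matrices
$$
Z=(z_{t-m}),\qquad W=(w_{t-m}),\qquad X=Z+W,
$$
so that $Wu=(uw)1_I$ and $W^Te=(\check we)1_{[1,M]}$. Put
$$
N=W^TW-K\,\mathrm{Id},\qquad S=Z^TZ+K\,\mathrm{Id},\qquad b=(W^TW)^{-1}W^Tw .
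$$
The vector $b$ is the fit that would be obtained from the noise alone.

Let $V$ be the $d$-dimensional space of real solutions of the recurrence satisfied by $z$. It is invariant under shifts and time reversal. Let $\Pi_B$ be the orthogonal projection onto $V1_B$, and $\Pi=\Pi_I$. The columns of $Z$ lie in $V1_I$, and its rows lie in $V1_{[1,M]}$.

For $a\in\mathbb R^M$ and $v\in V$, define
$$
g(a)=\sum_{\ell=1}^M\zeta^\ell\sum_{m=\ell}^Ma_mw_{K+\ell-m},\qquad k(v)=\sum_{\ell=1}^Lv_{K+\ell}\zeta^\ell,\qquad\rho(a)=(1-a)z\in V .
$$
By (2), the errors of the forecast with coefficients $a$ at horizons $1,\dots,L$ are the corresponding Taylor coefficients of
$$
\frac{g(a)-k(\rho(a))}{1-a}. \tag{14}
$$
We abbreviate $\rho^\circ=\rho(a^\circ)$, $\hat\rho=\rho(\hat a)$ and $\psi=1/(1-a^\circ)$.

We use three standard facts about a standard Gaussian vector $w$ [12], [13].

- If $\mathbb P(w\in A)\ge1/2$, then $\mathbb P(\operatorname{dist}(w,A)>t)\le e^{-t^2/2}$.
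- A function of $w$ with Lipschitz constant $t$ has variance at most $t^2$.
- A polynomial $F(w)$ of degree $n$ satisfies $\|F\|_{L^q}\le(q-1)^{n/2}\|F\|_{L^2}$ for $q\ge2$ (hypercontractivity).

### 2) Lemmas

Parts (a) and (b) of the first lemma are known in sharper forms; see [8], [9], and [10] for the continuous setting. We include a short proof.

**Lemma 1** (Signal space). *Let $B$ be an interval of length $n$, with $d\le n\le K$, and let $v\in V$.*

*(a) There is a real $p$, supported on $[1,n]$, such that $pv=v$ for all $v\in V$ and $|p_m|\le C/n$.*

*(b) $|v_t|\le C\|v\|_B/\sqrt n$ whenever $\operatorname{dist}(t,B)\le n$.*

*(c) $|v1_B|_1\lessapprox\|v\|_B/\sqrt n$ and $|k(v)|_1\lessapprox\|v\|_I/\sqrt K$. For finitely supported $y$, $\|\Pi_By\|\lessapprox|y|_\infty/\sqrt n$.*

*(d) $\|\rho^\circ\|_I\le C/\eta$ and $|a^\circ|_1\lessapprox1/M$. For $1\le m\le L$, the numbers $|a^\circ_m|$, $|\psi_m|$ and $\mathbb E(\epsilon_m^\circ)^2$ are at most $C/M$.*

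*Proof.* (a) With $n'=\lfloor n/d\rfloor$, set
$$
1-p=\prod_{j=1}^d\Big(1-\frac1{n'}\sum_{m=1}^{n'}\lambda_j^m\zeta^m\Big).
$$
The $j$th factor is divisible by $1-\lambda_j\zeta$, so $1-p$ annihilates $V$. Expanding the product gives $|p_m|\le2^d/n'$.

(b) Take $B=[1,n]$. For $t>n$, part (a) gives $|v_t|\le(C/n)\sum_{s=1}^{t-1}|v_s|$. These partial sums grow by a factor at most $1+C/n$ per step, which proves the claim on $[n+1,2n]$. Time reversal gives it to the left of $B$. Applying the reversed estimate to $[n+1,2n]$ gives it on $B$.

(c) Let $f$ have real coefficients and $|f|_\infty\le1$. The sequence $v'_s=\sum_{t\in B}f_tv_{t+s}$ belongs to $V$. By (b),
$$
|\langle f,v1_B\rangle|=|v'_0|\le\frac{C}{\sqrt n}\|v'\|_{[1,n]}\le\frac C{\sqrt n}|f1_B|_\infty\|v\|_{B\cup(B+n)}\lessapprox\frac{\|v\|_B}{\sqrt n}.
$$
Duality proves the first and third bounds. For the second, apply the first on $[K+1,2K]$, use (b), and restrict.

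(d) Comparing $a^\circ$ with $p$ in (5) gives $\|\rho^\circ\|_I^2+K\|a^\circ\|^2\le CK/M$. The normal equation is
$$
Z^T\rho^\circ=Ka^\circ . \tag{15}
$$
Hence $a^\circ\in V1_{[1,M]}$, and (b), (c) give the bounds on $a^\circ$. The recursion $\psi=1+a^\circ\psi$ bounds $\psi_m$ as in (b). Finally, each coefficient of $g(a^\circ)-k(\rho^\circ)$ has second moment at most $C/M$, and $\sum_{m\le L}|\psi_m|\le C$. ∎

**Lemma 2** (Typical noise). *There is a closed set $\mathcal G=-\mathcal G$, with $\mathbb P(w\notin\mathcal G)\le K^{-20}$, on which:*

*(a) $|w1_B|_\infty\lessapprox\sqrt{|B|}$ for every interval $B$;*

*(b) $|Nu|_p\lessapprox\eta K|u|_p$ for $u\in\mathbb R^M$ and $p=1,2,\infty$, and $|W^Tw|_\infty\lessapprox\eta K$;*

*(c) $\|fx\|_{[M,K]}\ge\frac12\sqrt K\|f\|$ for every $f$ supported on $[1,2M-1]$.*

*Proof.* By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree $n$ is at most twice its maximum on a grid of $Cn$ points. By duality, this remains true for coefficients in a normed space. Gaussian tails and a union bound now give (a).

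Let $(B_1,B_2)$ be either $(I,[0,M])$ or $([M,K],[1,2M-1])$. Consider the matrix
$$
\mathsf N_{mm'}=\sum_{t\in B_1}(w_{t-m}w_{t-m'}-\mathbf 1_{m=m'}),\qquad m,m'\in B_2 .
$$
It acts on the circle through the Hermitian kernel $\mathcal N(\theta,\theta')=\sum\mathsf N_{mm'}e^{im\theta-im'\theta'}$, a centered quadratic form in $w$. The coefficient of $w_sw_{s'}$ vanishes for $|s-s'|\ge2M$. Otherwise it is a geometric sum of at most $2M$ unimodular terms with ratio $e^{i(\theta-\theta')}$. Thus
$$
\|\mathcal N(\theta,\theta')\|_{L^2}\le C\sqrt{KM}\,\min\Big(M,\ \big|\sin\tfrac{\theta-\theta'}2\big|^{-1}\Big).
$$
By hypercontractivity and Minkowski's inequality, $\int|\mathcal N(\theta,\theta')|\,d\theta'$ has $L^q$ norm at most $Cq\eta K\log K$. Take $q=C\log K$, and apply Markov's inequality on a grid in $\theta$. With the required probability,
$$
\sup_\theta\int|\mathcal N(\theta,\theta')|\,d\theta'\lessapprox\eta K .
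$$
Define $\mathcal G$ by these two kernel bounds and (a). Schur's test gives $|\mathsf Nu|_p\lessapprox\eta K|u|_p$.

The first choice of $(B_1,B_2)$ proves (b), since $W^Tw$ is part of the column $m'=0$. The second gives $\|fw\|_{[M,K]}\ge\frac34\sqrt K\|f\|$. By Lemma 1(c), $\|\Pi_{[M,K]}(fw)\|\lessapprox|f|_\infty\le\sqrt{2M}\|f\|$. Since $fz\in V$, projecting $fx$ orthogonally to $V1_{[M,K]}$ proves (c). ∎

On $\mathcal G$, the singular values of $W$ lie between $\sqrt K/2$ and $2\sqrt K$. Lemmas 1 and 2 and the identity $Kb=W^Tw-Nb$ also give, for $v\in V$,
$$
|b|_\infty\lessapprox\eta,\qquad|g(u)|_p\lessapprox\sqrt M|u|_p,\qquad|W^Tv|_1\lessapprox\|v\|_I,\qquad\|\Pi(uw)\|\lessapprox|u|_\infty . \tag{16}
$$

Write $\delta=\hat a-a^\circ$ and $r=\delta-b$. Their first-order approximations are defined by
$$
\dot b=W^Tw/K,\qquad\dot\delta=S^{-1}X^T(x-Xa^\circ),\qquad\dot r=\dot\delta-\dot b .
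$$

**Lemma 3** (Decomposition of the coefficients). *On $\mathcal G$,*
$$
M|r|_1+\eta\|Z\delta\|\lessapprox\eta,\qquad|b-\dot b|_\infty+M|r-\dot r|_1+\eta\|Z(\delta-\dot\delta)\|\lessapprox\eta^2 .
$$

*Proof.* We first show that any vectors related by $Su=K(f+y)+Z^Tq$ satisfy
$$
M|u-f|_1+\eta\|Zu\|\lessapprox|f|_\infty+M|y|_1+\eta\|q\|. \tag{17}
$$
Indeed, $v=u-f-y$ equals $Z^T(q-Zu)/K$, so it lies in $V1_{[1,M]}$. Taking the inner product with $u$ gives
$$
K\|v\|^2+\|Zu\|^2=\langle q,Zu\rangle-K\langle v,f+y\rangle .
$$
By the Cauchy–Schwarz inequality, the left side is at most $\|q\|^2+K\|\Pi_{[1,M]}(f+y)\|^2$. Lemma 1(c) gives $M|v|_1\lessapprox\sqrt M\|v\|$ and $\sqrt M\|\Pi_{[1,M]}(f+y)\|\lessapprox|f|_\infty+M|y|_1$. This proves (17).

Expand the normal equation $(Z+W)^T(\hat\rho+w-W\hat a)=0$, using (15) and $W^Tw=W^TWb$. We obtain
$$
S\delta=K(b+y)+Z^Tq,\qquad Ky=W^T\hat\rho-N(a^\circ+r),\qquad q=\Pi(w-W\hat a).
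$$
Let $\Theta=M|r|_1+\eta\|Z\delta\|$. Then $\|\hat\rho\|_I\le(C+\Theta)/\eta$ and $|\hat a|_\infty\le C+\Theta$. By (16) and Lemma 2(b),
$$
M|y|_1\lessapprox\eta^2\|\hat\rho\|_I+\eta M|a^\circ+r|_1\lessapprox\eta(1+\Theta),\qquad\|q\|\lessapprox1+\Theta .
$$
Now (17) gives $\Theta\lessapprox\eta(1+\Theta)$, hence $\Theta\lessapprox\eta$.

The same expansion gives
$$
S\dot\delta=K\dot b+W^T\rho^\circ-Na^\circ+Z^T(w-Wa^\circ). \tag{18}
$$
By subtraction, (17) applies to $u=\delta-\dot\delta$ with
$$
f=b-\dot b=-Nb/K,\qquad Ky=-W^TZ\delta-Nr,\qquad q=-\Pi W\delta .
$$
Each term on its right side is then $\lessapprox\eta^2$. ∎

Let $f^\circ=g(a^\circ)-k(\rho^\circ)$, and define
$$
\nu=\frac{g(b)}{1-b},\qquad\chi=\psi\big[g(\dot r)+k(\dot\delta z)+\psi f^\circ\dot\delta+g(\dot b)a^\circ\big].
$$
The series $\nu$ is the forecast that SigExt would produce from the noise alone.

**Lemma 4** (Decomposition of the forecast). *On $\mathcal G$, for $1\le\ell\le L$,*
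$$
|\chi_\ell|\lessapprox K^{-1/2},\qquad|\epsilon_\ell-\epsilon^\circ_\ell-\nu_\ell-\chi_\ell|\lessapprox\eta K^{-1/2}.
$$

*Proof.* By (14), $\epsilon_\ell-\epsilon_\ell^\circ-\nu_\ell$ is the $\ell$th coefficient of
$$
\frac{g(r)+k(\delta z)+\psi f^\circ\delta+\nu(a^\circ+r)}{1-\hat a}. \tag{19}
$$
By (13), $|a^\circ(\zeta)|\le1/4$ on a disk $|\zeta|\le e^{-C/M}$. Since $|\delta|_\infty\lessapprox\eta$, we have $|\hat a(\zeta)|\le1/2$ on this disk. There, $\psi$ and $1/(1-\hat a)$ are bounded by $2$ and differ by $\lessapprox\eta$.

The previous lemmas give
$$
|g(r)|_1+|k(\delta z)|_1\lessapprox K^{-1/2},\qquad|f^\circ|_1\lessapprox M^{-1/2},\qquad|\nu|_\infty\lessapprox\eta\sqrt M,\qquad|a^\circ+r|_1\lessapprox1/M .
$$
Integral means of analytic functions increase with the radius. Each of the four terms of (19) therefore has $L^1$ norm $\lessapprox K^{-1/2}$ on the boundary of the disk.

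To pass from (19) to $\chi$, we drop $\nu r$ and replace $r$, $\delta$, $\nu$, $1/(1-\hat a)$ by $\dot r$, $\dot\delta$, $g(\dot b)$, $\psi$. Each change has $L^1$ norm $\lessapprox\eta K^{-1/2}$ on that circle. This follows from Lemma 3, which also gives $|\delta-\dot\delta|_\infty\lessapprox\eta^2$ and $|\nu-g(\dot b)|_\infty\lessapprox\eta^2\sqrt M$. Cauchy's formula concludes, since $e^{C\ell/M}\le e^{C\Lambda}$. ∎

**Lemma 5** (Forecast of the noise). *For $\ell\ge1$, let*
$$
\xi_\ell=\frac1K\sum_{m=\ell}^Mw_{K+\ell-m}\sum_{t=1}^{K-M}w_tw_{t-m}.
$$
*Then $\mathbb E[\nu_\ell\mathbf 1_{\mathcal G}]=0$ and $\mathbb E[(\nu_\ell-\xi_\ell)^2\mathbf 1_{\mathcal G}]\lessapprox\eta^4$.*

*Proof.* The vectors $b$ and $\dot b$ are even functions of $w$, so $\nu$ and $g(\dot b)$ are odd. This proves the first claim. With $u=b-\dot b$, put
$$
F(w)=\nu-g(\dot b)=g(u)+g(b)\frac b{1-b}.
$$
We show that $F$ is Lipschitz on $\mathcal G$. Take $w,w'\in\mathcal G$, and mark with a prime the objects built from $w'$. Set $h=w-w'$, $H=W-W'$ and $e=w'-W'b'\in\mathbb R^K$. Then $W'^Te=0$, $|e|_\infty\lessapprox\sqrt K$ and $|W'b'|_\infty\lessapprox\eta\sqrt K$. We have the identities
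$$
W^TW(b-b')=H^Te+W^T(h-Hb'),
$$
$$
K(u'-u)=N(b-b')+W^THb'+H^TW'b'.
$$
Both $\|Hy\|$ and $\|H^Ty\|$ are at most $|y|_\infty\|h\|$. Hence
$$
\|b-b'\|\lessapprox\|h\|/\sqrt K,\qquad\|u-u'\|\lessapprox\eta\|h\|/\sqrt K .
$$
For any $f,f'\in\mathbb R^M$, we also have $\|g(f)-g'(f')\|\lessapprox\sqrt M\|f-f'\|+|f'|_\infty\|h\|$. Thus
$$
\|g(b)-g'(b')\|\lessapprox\eta\|h\|,\qquad\|g(u)-g'(u')\|\lessapprox\eta^2\|h\| .
$$
Since $|b|_\infty\lessapprox\eta$ and $|g'(b')|_\infty\lessapprox\eta\sqrt M$, it follows that $\|F(w)-F(w')\|\lessapprox\eta^2\|h\|$.

Extend the coordinate $F_\ell$ from $\mathcal G$ to the whole space with the same Lipschitz constant, and take the odd part of the extension. This function has mean zero and equals $F_\ell$ on $\mathcal G$. The Gaussian variance bound gives $\mathbb E[F_\ell^2\mathbf 1_{\mathcal G}]\lessapprox\eta^4$.

Finally, $K(g(\dot b)_\ell-\xi_\ell)$ is the sum of the monomials $w_tw_{t-m}w_{K+\ell-m}$ over $K-M<t\le K$ and $\ell\le m\le M$. At most $M$ of them have a repeated index. Each of the others occurs at most six times, and different ones are orthogonal. The sum thus has $L^2$ norm at most $CM$, which proves the second claim. ∎

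The last two lemmas control the forecast outside $\mathcal G$. For $u\in\mathbb R^M$, let $T_u$ be the matrix of $q\mapsto qu$, acting on sequences supported on $[0,M-1]$. Define the Toeplitz matrix $\Gamma_u=T_u^TT_u$ and
$$
D(u)=\log\det(\mathrm{Id}+\Gamma_u).
$$

**Lemma 6** (Uniform determinant inequality). *There is a random variable $\tau\ge\max(1,\operatorname{dist}(w,\mathcal G))$, with $\mathbb Ee^{\tau^2/8}\le C$, such that for all $u\in\mathbb R^M$ simultaneously,*
$$
D(u)\le C\eta^2\big(\|Xu\|^2+\tau^2\log^2K\big). \tag{20}
$$

*Proof.* Let $s_i$ be the eigenvalues of $\Gamma_u$, and put $m(u)=\sum_is_i/(1+s_i)$. Let $\zeta_j$ be the $M$th roots of unity. Summing the rows of $T_u$ with equal index modulo $M$ is an operation of norm at most $\sqrt2$. It yields a circulant matrix with singular values $|u(\zeta_j)|$. After ordering, we thus have $|u(\zeta_j)|^2\le2s_j$, and so
$$
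\sum_j\log(1+|u(\zeta_j)|^2)\le2D(u),\qquad\sum_j\min(2,|u(\zeta_j)|^2)\le4m(u). \tag{21}
$$

*Step 1: a lattice of filters.* Let $n=\lfloor K/(2M)\rfloor$ and $\Pi^\perp=\mathrm{Id}-\Pi$. For fixed $u$, the vector $Wu$ contains $n$ independent blocks of length $M$, each with covariance $\Gamma_u$: keep every second block. The norm $\|\Pi^\perp Wu\|$ is at least the distance from these blocks to the corresponding restriction of $V$. This distance is the norm of their projection onto a subspace of codimension at most $d$.

Let $\Sigma$ be the covariance of this projection. Eigenvalue interlacing gives
$$
\log\det(\mathrm{Id}+\Sigma)\ge nD(u)-d\log(1+\|\Gamma_u\|)\ge(n-d)D(u).
$$
The Gaussian Laplace transform then gives $\mathbb Ee^{-\|\Pi^\perp Wu\|^2/2}\le e^{-(n-d)D(u)/2}$.

Let $\mathcal L$ be the set of $u\in\mathbb R^M$ whose values $u(\zeta_j)$ all lie in $\mathbb Z[i]$, and put
$$
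\Xi=\sup_{u\in\mathcal L}\Big(\frac n2D(u)-\|\Pi^\perp Wu\|^2\Big)\ge0 .
$$
By (6), we may assume $n\ge4d$ and $n\ge C\log K$. Using (21),
$$
\mathbb Ee^{\Xi/2}\le\sum_{u\in\mathcal L}e^{-nD(u)/8}\le\Big(\sum_{y\in\mathbb Z[i]}(1+|y|^2)^{-n/16}\Big)^M\le(1+C2^{-n/16})^M\le2 .
$$
Set $\tau^2=1+\operatorname{dist}(w,\mathcal G)^2+\Xi$. Gaussian concentration and the Cauchy–Schwarz inequality give $\mathbb Ee^{\tau^2/8}\le C$. Write $w=w'+h$ with $w'\in\mathcal G$ and $\|h\|\le\tau$.

*Step 2: a bound on $m(u)$.* Let $X_2$ be the matrix of $f\mapsto(fx)1_{[M,K]}$, for $f$ supported on $[1,2M-1]$. Define $X_2'$ likewise from $z+w'$. The columns of $X_2T_u$ are segments of $Xu$, and those of $X_2-X_2'$ are segments of $h$. In Frobenius norm,
$$
\|X_2T_u\|_F\le\sqrt M\|Xu\|,\qquad\|X_2-X_2'\|_F\le\sqrt{2M}\,\tau .
$$
With $Q=(\mathrm{Id}+\Gamma_u)^{-1/2}$, both $Q$ and $T_uQ$ are contractions, and $\|T_uQ\|_F^2=m(u)$. Lemma 2(c) gives
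$$
\tfrac12\sqrt{Km(u)}\le\|X_2'T_uQ\|_F\le\sqrt M\|Xu\|+\sqrt{2M}\,\tau . \tag{22}
$$

*Step 3: rounding.* Round the real and imaginary parts of each $u(\zeta_j)$ toward zero. This preserves conjugate symmetry and gives $u=u^\sharp+u^\flat$, with $u^\sharp\in\mathcal L$ and $|u^\flat(\zeta_j)|^2\le\min(2,|u(\zeta_j)|^2)$. By (21) and (22),
$$
M\|u^\flat\|^2\le4m(u)\le C\eta^2(\|Xu\|^2+\tau^2).
$$
The logarithmic bound on the Lebesgue constant of trigonometric interpolation gives $|u^\flat|_\infty\le C\log K$. Since $\Pi^\perp Wu=\Pi^\perp Xu$,
$$
\|\Pi^\perp Wu^\sharp\|\le\|Xu\|+2\sqrt K\|u^\flat\|+|u^\flat|_\infty\|h\|\le C(\|Xu\|+\tau\log K).
$$
By the definition of $\Xi$, $D(u^\sharp)$ is bounded by the right side of (20). Finally, $\Gamma_u\preceq2\Gamma_{u^\sharp}+2\Gamma_{u^\flat}$ implies
$$
D(u)\le2D(u^\sharp)+2\operatorname{tr}\Gamma_{u^\flat}=2D(u^\sharp)+2M\|u^\flat\|^2 .\qquad∎
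$$

**Lemma 7** (Unconditional moment bound). *For $1\le\ell\le L$, $\mathbb E\,\epsilon_\ell^4\le CK^6$.*

*Proof.* We use Szegő's classical relation between Toeplitz determinants and prediction errors [14]. Minimize $\|\phi\|^2+\|\phi u\|^2$ over $\phi$ supported on $[0,j-1]$ with $\phi_0=1$. The minimum is the ratio of the leading minors of orders $j$ and $j-1$ of $\mathrm{Id}+\Gamma_u$. These minima are nonincreasing in $j$, and their product over $1\le j\le M$ is $e^{D(u)}$. Hence each $u$ admits a real $\phi$, supported on $[0,M-1]$, with
$$
\phi_0=1,\qquad\|\phi-1\|^2+\|\phi u\|^2\le\beta:=e^{D(u)/M}-1. \tag{23}
$$
This filter damps $u$ where it is large, like the outer-function cutoffs of Hardy space theory.

Write $w=w'+h$ as in Lemma 6, and use primes for the objects built from $w'$. Let $e=w'-W'b'$, so that $W'^Te=0$ and $|e|_\infty\lessapprox\sqrt K$. Let $P_X$ be the orthogonal projection onto the range of $X$.

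*Step 1: $\|P_Xe\|\lessapprox\tau$.* This is immediate if $\tau\log K\ge\sqrt K$. Otherwise, take any $u$ with $\|Xu\|=\tau$. We must show that $|\langle Xu,e\rangle|\lessapprox\tau^2$. By (20), $D(u)/M\le C\tau^2\log^2K/K\le C$, so (23) holds with $\beta\lessapprox\tau^2/K$.

Split $I$ into its left half $I_1$ and right half $I_2$, and put $e_i=e1_{I_i}$. The sequence $e^*=\phi e_1+\check\phi e_2$ is supported on $I$, and $\|e-e^*\|\lessapprox\sqrt{K\beta}\lessapprox\tau$. It therefore suffices to bound
$$
\langle Xu,e^*\rangle=\langle f_1x,e_1\rangle+\langle f_2x,e_2\rangle,\qquad f_1=\check\phi u,\quad f_2=\phi u .
$$
Here $\|f_1\|=\|f_2\|\le\sqrt\beta$. We treat the three parts of $x=h+z+w'$ separately.

For $h$, we have $|\langle f_ih,e_i\rangle|\le\|f_i\|\,\|h\|\,|e_i|_\infty\lessapprox\tau^2$.

For $z$, note that $f_ix$ on $I_i$ is obtained by filtering $Xu$ with $\check\phi$ or $\phi$. Thus
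$$
\|f_iz\|_{I_i}\le|\phi|_\infty\tau+\|f_i\|\,|w'|_\infty+|f_i|_\infty\tau\lessapprox(1+\sqrt{M\beta})\tau+\sqrt{K\beta}\lessapprox\tau^2 .
$$
Since $f_iz\in V$ and $\|\Pi_{I_i}e_i\|\lessapprox1$ by Lemma 1(c), we get $|\langle f_iz,e_i\rangle|\lessapprox\tau^2$.

For $w'$, put $c_i=\check w'e_i$, $c=c_1+c_2$ and $c^+=c1_{[M+1,M+K]}$. All these sequences have norm $|\cdot|_\infty\lessapprox K$. The equation $W'^Te=0$ says that $c$ vanishes on $[1,M]$. Moreover, $f_2$ is supported on positive indices, and $f_1$ on indices at most $M$. Hence $\langle f_2,c\rangle=\langle f_2-f_1,c^+\rangle$, and
$$
\sum_i\langle f_iw',e_i\rangle=\langle f_1-f_2,c_1\rangle+\langle f_2,c\rangle=\langle f_1-f_2,\,c_1-c^+\rangle .
$$
On the unit circle, $|\bar\phi-\phi|=2|\operatorname{Im}(\bar\phi(\phi-1))|\le2|\phi||\phi-1|$. Therefore $|f_1-f_2|_1\le2\|\phi u\|\,\|\phi-1\|\le2\beta$, and this last contribution is $\lessapprox K\beta\lessapprox\tau^2$.

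*Step 2: comparison with a typical fit.* Let $a'=a^\circ+b'+r'$ be the fit (1) for $z+w'$, and let $\Delta=\hat a-a'$. On $I$,
$$
x-Xa'=e+\rho(a')-W'(a^\circ+r')+(1-a')h .
$$
Lemmas 1 and 3 give $\|\rho(a')\|_I\le C/\eta$, $\|a^\circ+r'\|\le C/\sqrt M$ and $|a'|_\infty\le C$. The last three terms thus have total norm at most $C/\eta+C\tau$. Since $X\Delta=P_X(x-Xa')$, we obtain $\|X\Delta\|\le C/\eta+C\tau+\|P_Xe\|$. By Step 1 and (20),
$$
D(\Delta)\le C+\alpha\tau^2,\qquad\text{with a deterministic }\alpha\lessapprox\eta^2 . \tag{24}
$$

*Step 3: growth of the recurrence.* Apply (23) to $\Delta$, and take $s=C(1+D(\Delta))/M$ with $C$ large. By convexity, $e^{2s}-1\ge25\beta$. On the disk $|\zeta|\le e^{-s}$, (13) gives $|\phi-1|\le1/5$ and $|\phi\Delta|\le1/5$, hence $|\Delta|\le1/4$. As in Lemma 4, $|a'|\le1/2$ there. Thus $|1-\hat a|\ge1/4$ on this disk. The coefficients of $1/(1-\hat a)$ up to order $L$ are then bounded by $4e^{sL}\le Ce^{CD(\Delta)}$.

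It remains to bound the numerator in (14). With the filter $p$ of Lemma 1(a) for $n=M$, optimality gives $\|x-X\hat a\|\le\|w-Wp\|$. Hence $\|\hat\rho\|_I\le C(1+\sqrt M\|\hat a\|)\|w\|$. By Lemma 1(b), the coefficients of $g(\hat a)-k(\hat\rho)$ are at most $C(1+\|\hat a\|)\|w\|$. Also, $\|\Delta\|^2\le\|\Gamma_\Delta\|\le e^{D(\Delta)}$. Altogether, by (24),
$$
|\epsilon_\ell|\le CM\|w\|e^{CD(\Delta)}\le CM\|w\|e^{C\alpha\tau^2}.
$$
By (6), we may assume $8C\alpha\le1/8$. The Cauchy–Schwarz inequality, Lemma 6 and $\mathbb E\|w\|^8\le CK^4$ conclude the proof. ∎

## B. Expression of the Bias $\mu$

The variables $\epsilon^\circ_\ell$, $\xi_\ell$ and $\chi_\ell$ are polynomials in $w$ of degree at most three. Each such polynomial $F$ satisfies
$$
\|F\|_{L^2}\le\|F\mathbf 1_{\mathcal G}\|_{L^2}+K^{-5}\|F\|_{L^4},
$$
so hypercontractivity gives $\|F\|_{L^4}\le C\|F\mathbf 1_{\mathcal G}\|_{L^2}$. Their $L^4$ norms are therefore bounded, by Lemma 1(d), formula (26) below, and Lemma 4. Together with Lemma 7 and Hölder's inequality, this gives
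$$
\|F\mathbf 1_{\mathcal G^c}\|_{L^2}\le CK^{-3}\qquad\text{for }F\in\{\epsilon_\ell,\epsilon_\ell^\circ,\xi_\ell,\chi_\ell\}. \tag{25}
$$
Lemmas 4 and 5 then yield
$$
|\mu[\ell]-\mu^\circ[\ell]-\mathbb E\chi_\ell|\lessapprox\eta K^{-1/2}=\sqrt M/K .
$$

By (18), $\mathbb E\dot\delta=0$. Since $g(\dot b)$ is odd,
$$
\mathbb E\chi=\psi\,\mathbb E\big[g(\dot\delta)+\psi g(a^\circ)\dot\delta\big].
$$
Only the terms of (18) that are linear in $w$ are correlated with a sample $w_s$. Thus $\mathbb E[\dot\delta w_s]=S^{-1}(Z^Ty+y')$, where
$$
y=(\zeta^s(1-a^\circ))1_I,\qquad y'_m=\rho^\circ_{s+m}\mathbf 1_{s+m\in I}\quad(1\le m\le M).
$$
Since $\sum_t|y_t|\le C$, Lemma 1(b) gives $\|\Pi y\|\le C/\sqrt K$. It also gives $|y_m'|\le C/\sqrt M$. The vectors $S^{-1}Z^Ty$ and $(S^{-1}-K^{-1}\mathrm{Id})y'$ lie in the row space of $Z$ and have norm at most $C/K$. Applying Lemma 1(b) to them, we get
$$
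|\mathbb E[\dot\delta_mw_s]|\le\frac C{K\sqrt M}.
$$
The coefficients of $\mathbb Eg(\dot\delta)$ and $\mathbb E[g(a^\circ)\dot\delta]$ are therefore at most $C\sqrt M/K$. As $\sum_{m\le L}|\psi_m|\le C$, the same bound holds for $|\mathbb E\chi_\ell|$. This proves (8).

## C. Expression of the Covariance $\gamma$

The sums $\sum_{t=1}^{K-M}w_tw_{t-m}$, for $1\le m\le M$, are orthogonal and have second moment $K-M$. They are independent of the last $M$ noise samples. Hence
$$
\mathbb E[\xi_\ell\xi_{\ell'}]=\mathbf 1_{\ell=\ell'}\,\frac{(M-\ell+1)_+}K\,(1-\eta^2). \tag{26}
$$
Each monomial of $\xi_\ell$ has three distinct indices. Thus $\xi_\ell$ is orthogonal to every affine function of $w$, and in particular to every $\epsilon^\circ_{\ell'}$.

Lemmas 4 and 5 and (25) give
$$
\|\epsilon_\ell-\epsilon_\ell^\circ-\xi_\ell\|_{L^2}\lessapprox K^{-1/2}+\eta^2\le\sqrt2\,\eta\sqrt R . \tag{27}
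$$
Both $\epsilon^\circ_\ell$ and $\xi_\ell$ have $L^2$ norm at most $C\sqrt R$, so (27) proves (7). Expanding the covariance and using (26), (27) and the Cauchy–Schwarz inequality proves (10). Finally, for $j\le0$,
$$
\gamma[\ell,j]-\gamma^\circ[\ell,j]=\mathbb E[(\epsilon_\ell-\epsilon^\circ_\ell-\xi_\ell)w_{K+j}],
$$
and Bessel's inequality proves (9). This completes the proof of Theorem 1. ∎

## D. Proof of Corollary 1

We return to a general $\sigma$. Let $U_n=(\lambda_j^t)_{1\le t\le n,\,1\le j\le d}$. The roots are distinct, so $U_n^*U_n/n=\mathrm{Id}+O(1/n)$, and the inverse of this matrix is bounded uniformly in $n\ge d$.

By Lemma 1(d) and its proof, $a^\circ=U_M\alpha/M$ for a vector $\alpha=O(1)$, uniformly in $\sigma$. Moreover,
$$
Z=U_K\operatorname{diag}(c)U_M^*,\qquad\rho^\circ_t=\sum_jc_jy_j\lambda_j^t,\qquad y=(1,\dots,1)^T-U_M^*a^\circ .
$$
The normal equation $Z^T\rho^\circ=K\sigma^2a^\circ$ becomes
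$$
\operatorname{diag}(\bar c)\,\frac{U_K^*U_K}K\,\operatorname{diag}(c)\,y=\frac{\sigma^2}M\alpha .
$$
Hence $y=O(\sigma^2/M)$. Part (i) follows from
$$
\mu^\circ[\ell]=-\sum_{i=0}^{\ell-1}\psi_i\rho^\circ_{K+\ell-i}. \tag{28}
$$

In the setting of (ii), $d=2J$, and the same equations give $\alpha_j=1+O(1/M)$ and $y_j=\sigma^2/(M|c_j|^2)+O(M^{-2})$. With $P_m=\sum_{j=1}^{2J}\lambda_j^m$, we obtain
$$
a^\circ_m=\frac{P_m}M+O(M^{-2}),\qquad\rho_t^\circ=\frac{4\sigma^2}M\sum_{j=1}^J\frac{\cos(\omega_jt+\varphi_j)}{\Omega_j}+O(M^{-2}).
$$
The first formula is the classical large-order form of the coefficients; compare [6].

In the sums below, a product involving two different roots gives a geometric sum bounded independently of $M$. Equal roots give Riemann sums. It follows that $e^{m/M}P_m/M$ satisfies the recursion $\psi_m=a_m^\circ+\sum_{i=1}^{m-1}a^\circ_{m-i}\psi_i$ up to $O(M^{-2})$. The growth argument of Lemma 1(b) then gives
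$$
\psi_m=e^{m/M}P_m/M+O(M^{-2}),\qquad1\le m\le M .
$$
Substitution in (28) yields $\mu^\circ[\ell]=-e^s\rho^\circ_{K+\ell}+O(M^{-2})$. With (8), this proves (12).

For $0\le m<M$, the weight of $x_{K-m}$ in the reference forecast at horizon $\ell$ is
$$
\sum_{i=(\ell+m-M)_+}^{\ell-1}\psi_ia^\circ_{\ell+m-i}=\frac{P_{\ell+m}}M\,\pi_s\Big(\frac mM\Big)+O(M^{-2}),
$$
where $\pi_s(v)=e^s-e^{s+v-1}\mathbf 1_{v>1-s}$. Summing the squares gives
$$
\gamma^\circ[\ell,\ell]=\frac{2J\sigma^2}M\int_0^1\pi_s(v)^2\,dv+O(M^{-2}),\qquad\int_0^1\pi_s(v)^2\,dv=2e^s-\frac{e^{2s}+1}2 .
$$
By (12), $\mu[\ell]^2=o(R)$. Formula (11) now follows from (10). ∎
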